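\documentclass[a4paper,UKenglish,cleveref]{lipics-v2021}
\nolinenumbers
\hideLIPIcs
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{amssymb}

\title{Telling Close from Far Stochastic Regular Expressions Is PP-Hard, Even Against Fair Coin Tosses}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{Telling Close from Far Stochastic Regular Expressions Is PP-Hard}
\authorrunning{Claude}
\ccsdesc{Theory of computation~Quantitative automata}
\keywords{stochastic languages, hidden Markov models, total variation distance, hardness of approximation}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\mix}{\mathsf{mix}}
\newcommand{\rep}{\mathsf{star}}
\newcommand{\lo}{\mathsf{lo}}
\newcommand{\hi}{\mathsf{hi}}

\begin{document}
\maketitle

\begin{abstract}
Equality of two rational stochastic languages is decidable in polynomial time, and their total variation distance can be estimated by sampling when their words are short. The known hardness results for this distance require exponentially small error. We show that, without a bound on the length of words, even the coarsest approximation is hard.

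Given a stochastic regular expression over $\{0,1\}$, a stopping probability $\lambda$ and a unary integer $n$, it is PP-hard to tell whether the expression is at distance at most $2^{-n}$ or at least $1-2^{-n}$ from fair coin tossing stopped with probability $\lambda$ after each toss. All weights are rationals written in binary. The hard instances have polynomial star height and exponential expected length. The same hardness holds for comparing a hidden Markov model with fair coin tosses, when the horizon is infinite or written in binary.

The proof shows that nested discounted Kleene stars amplify an exponentially small gap while increasing the size of an expression only polynomially. It also gives a polarization lemma: telling close expressions from far ones is polynomial-time equivalent to computing their triangular discrimination to exponential precision.
\end{abstract}

\section{Introduction}
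\label{sec:introduction}

Tolerant identity testing asks whether a distribution is close to a reference distribution or far from it. Agarwal, Singh and Thakkar \cite{AST25} took up this question for distributions over strings. They describe such distributions by stochastic regular expressions (SREs), discard all words beyond a truncation length, and run a finite-domain tester on what remains. Their cost is governed by the truncation length, which can be exponential in the size of the expression. They single out deep nesting and slow decay as obstacles, and suggest that the structure of the underlying automata should be used more fully.

We ask how much that structure can give. Suppose that the tester is handed the expressions for \emph{both} distributions. Can it tell close from far in time polynomial in their size? There are reasons to hope so. For labelled Markov chains, which include SREs, one can decide in polynomial time whether the distance is $0$ \cite{Schutzenberger61,Tzeng92} and whether it is $1$ \cite{ChenKiefer14}. If words have polynomial length, sampling estimates the distance to any inverse-polynomial error \cite{Kiefer18}. The hardness results that we know of \cite{LP02,CMR07,ChenKiefer14,Kiefer18} concern exact computation or exponentially small error, and leave constant error untouched.

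In this paper we show that the answer is no, unless $\mathrm{BPP}=\mathrm{PP}$, even for the simplest reference distribution. Weights are written in binary and $n$ in unary throughout. In particular:

\begin{enumerate}
\item We prove that it is PP-hard to tell whether an SRE is $2^{-n}$-close to, or $(1-2^{-n})$-far from, a string of fair bits whose geometric length has a given mean (\cref{thm:main}). Kiefer \cite{Kiefer18} proved \#P-hardness for approximating the distance within exponentially small error. Our theorem gives it for every constant error below $1/2$.
\item We deduce the same hardness for hidden Markov models against fair coin tosses, when the horizon is infinite or given in binary (\cref{cor:hmm}).
\item We prove a polarization lemma for SREs. It turns an exponentially small gap in triangular discrimination into an almost maximal gap in total variation distance (\cref{thm:polarization}).
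\end{enumerate}

These are statements about computation, not about sample complexity. The reductions use polynomially many nested stars and exponentially long words.

The main difficulty is that an expression cannot call a subroutine. An amplification step that uses two copies of the previous expression can be repeated only logarithmically often. Our step uses one copy. The likelihood ratio of a starred expression has a power-law tail, whose \emph{exponent} depends on the rate at which the repeated words carry evidence. Mixing with the reference distribution then hides everything except the far end of this tail. There a small change in the exponent is a much larger change in the rate. Each round of mixing and starring therefore at least doubles a small gap.

The paper is organized as follows. \Cref{sec:related} discusses earlier work and \cref{sec:notation} fixes notation. \Cref{sec:ratios} translates operations on expressions into operations on likelihood ratios. \Cref{sec:amplification} builds the amplifier. \Cref{sec:hardness} proves the main results, and \cref{sec:conclusion} lists open questions.

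\section{Related Work}
\label{sec:related}

Our question comes from the study of distances between automata. Our method draws on gap amplification and on the theory of random products.

\subsection{Distances Between Stochastic Languages}

SREs were introduced in \cite{AST25}. They describe the same distributions as probabilistic automata, and translate into automata with linearly many states \cite{AT26}. The truncation tester is developed further in \cite{AFST26}.

Lyngs{\o} and Pedersen \cite{LP02} proved that computing the $\ell_1$ distance of hidden Markov models is NP-hard. Cortes, Mohri and Rastogi \cite{CMR07} extended this to approximation within an error given in binary. The closest earlier work is that of Kiefer \cite{Kiefer18}. For finite words and error given in binary, he proved that approximation is \#P-hard and lies in PSPACE. His hard instances are acyclic, and he also shows that acyclic instances can be approximated within constant error in randomized polynomial time.

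Recent algorithms achieve relative error for words of polynomial length. Exact computation is \#P-hard already for product distributions \cite{BGMMPV23}, but these admit a randomized approximation scheme \cite{FGJW23}. Bhattacharyya, Cormode, Fu and Meel \cite{BCFM26} give such a scheme for mixtures of products, and for non-negative weighted tree automata on a common, explicitly given tree. \Cref{cor:hmm} shows that, unless $\mathrm{BPP}=\mathrm{PP}$, there is no analogue for hidden Markov models whose running time is polynomial in the model size and the \emph{logarithm} of the length.

\subsection{Gap Amplification and Power-Law Tails}

Polarization of statistical distance is due to Sahai and Vadhan \cite{SV03}. Berman, Degwekar, Rothblum and Vasudevan \cite{BDRV19} used triangular discrimination in this context. Both papers treat sampling circuits and gaps that are at least inverse-polynomial. Amplification by iterating an unstable map is familiar from monotone formulae \cite{Valiant84} and from the coin problem for branching programs \cite{BV10}.

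That stopped random products have power-law tails, with an exponent given by a moment equation, is classical in renewal theory \cite{Kesten73,Goldie91}. We need exponentially small, uniform error terms, so we prove the version that we use. On a logarithmic scale our round resembles the recursion of Derrida and Retaux \cite{DR14}, and the solvable exponential family of Hu, Mallein and Pain \cite{HMP20} suggested tracking a rate and an exponent. The comparison in \cref{lem:monotone} is the standard convex order \cite{SS07}. Our counting gadget combines the encoding of circuits by cubic polynomials \cite{EK90} with the masking of a sum used in randomized encodings \cite{AIK06}.

\section{Preliminaries and Notation}
\label{sec:notation}

A \emph{stochastic language} over a finite alphabet $\Sigma$ is a probability distribution on $\Sigma^+$.

\begin{definition}[Stochastic Regular Expression \cite{AST25}]
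SREs are generated by
\[
P ::= \sigma \mid pP_1+(1-p)P_2 \mid P_1\cdot P_2 \mid P^*_p ,
\]
where $\sigma\in\Sigma$ and $p\in(0,1)$. These denote a point mass, a mixture, the concatenation of independent samples, and the concatenation of $k\ge1$ independent samples with probability $p(1-p)^{k-1}$.
\end{definition}

We identify an SRE with its distribution. Weights are rational, and the size of an SRE is its length in bits, with no sharing of subexpressions. Our reference distribution is
\[
U_\lambda=\bigl(\tfrac12\,\mathtt 0+\tfrac12\,\mathtt 1\bigr)^*_\lambda .
\]

\begin{definition}[Distances]
The total variation distance and the triangular discrimination are
\[
d(P,Q)=\frac12\sum_w|P(w)-Q(w)|,\qquad
\Delta(P,Q)=\frac12\sum_{w:\,P(w)+Q(w)>0}\frac{(P(w)-Q(w))^2}{P(w)+Q(w)} .
\]
\end{definition}

Let $W=(P-Q)/(P+Q)$, evaluated at a word drawn from $(P+Q)/2$. Then $\E W=0$, $\E|W|=d$ and $\E W^2=\Delta$, so $d^2\le\Delta\le d$. We also use the standard inequalities
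\begin{equation}\label{eq:affinity}
1-B\le d(P,Q)\le\sqrt{2(1-B)},\qquad\text{where } B=\sum_w\sqrt{P(w)Q(w)} .
\end{equation}

\begin{definition}[Gap Identity]
An instance of \textsc{Gap-Identity} consists of SREs $P,Q$ and an integer $n\ge2$ in unary. It is promised to be either \emph{close}, $d(P,Q)\le2^{-n}$, or \emph{far}, $d(P,Q)\ge1-2^{-n}$. The task is to decide which. \textsc{Gap-Uniformity} is the special case $\Sigma=\{\mathtt 0,\mathtt 1\}$ and $Q=U_\lambda$, with $\lambda$ part of the input.
\end{definition}

Deciding whether a Boolean circuit accepts more than half of its inputs is complete for the class PP. This class contains NP and is closed under complement. Moreover, $\mathrm P^{\mathrm{PP}}=\mathrm P^{\#\mathrm P}$ contains the polynomial hierarchy \cite{Toda91}.

Our constructions depend on an integer $N$, through the parameters
\begin{equation}\label{eq:parameters}
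\rho=\frac1{10N},\qquad \varepsilon=4^{-N},\qquad T=2^{60N^2},\qquad T_1=e^{1/\varepsilon}.
\end{equation}
Note that $\ln T\ge40N^2$. The number $T_1$ appears only in the analysis. All constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute, and $N$ is always at least a sufficiently large absolute constant $N_0$.

\section{Likelihood Ratios of Stochastic Regular Expressions}
\label{sec:ratios}

\begin{definition}[Pairs and Ratios]
A \emph{pair} $(P,Q)$ consists of two SREs such that the support of $Q$ is prefix-free and contains the support of $P$. It is \emph{fair} if the alphabet is $\{\mathtt 0,\mathtt 1\}$ and $Q(w)=2^{-|w|}$ on the support of $Q$. A \emph{ratio} is a non-negative random variable with mean $1$. The ratio of a pair is $Z=P(w)/Q(w)$ for $w\sim Q$.
\end{definition}

\subsection{Three Operations}
\label{subsec:operations}

Let $p\in(0,1)$ be a multiple of $2^{-\ell}$. Let $\lo_p$ be uniform on the $\ell$-bit strings of value less than $p2^\ell$, and let $\hi_p$ be uniform on the other $\ell$-bit strings. Each of these sets is a disjoint union of at most $\ell$ subcubes. Hence $\lo_p$ and $\hi_p$ are SREs of size polynomial in $\ell$.

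\begin{description}
\item[Mixing.] For rational $a\in(0,1)$, keep $Q$ and replace $P$ by $\frac1{1+a}Q+\frac a{1+a}P$. The ratio becomes
\[
\mix_a(Z)=\frac{1+aZ}{1+a}.
\]
\item[Public choice.] From pairs $(P_1,Q_1)$ and $(P_2,Q_2)$, form $p\,(\lo_p\cdot P_1)+(1-p)\,(\hi_p\cdot P_2)$, and likewise for $Q_1,Q_2$. The new ratio is that of the first pair with probability $p$, and that of the second otherwise.
\item[Star.] Let $M>0$ be such that $p=M/(M+1)$ is dyadic. Replace $P$ by
\[
(1-p)\,\hi_p+p\,\bigl((\lo_p\cdot P)^*_{1-p}\cdot\hi_p\bigr),
\]
and likewise $Q$. The ratio becomes
\[
\rep_M(Z)=Z_1Z_2\cdots Z_G .
\]
Here the $Z_i$ are independent copies of $Z$, and $G$ is independent of them with $\Pr[G=g]=(1-p)p^g$ for $g\ge0$. We call $M=\E G$ the \emph{rate}.
\end{description}

In each case a word is parsed uniquely from left to right. So the result is a pair with the stated ratio. Each header from $\lo_p$ or $\hi_p$, together with the probability of choosing it, contributes a factor $2^{-\ell}$. Thus all three operations preserve fairness.

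For a ratio $Y$ and complex $z$ with $\re z>0$, put $\psi(z)=M(\E Y^z-1)$. Summing a geometric series gives
\begin{equation}\label{eq:mellin}
\E\,\rep_M(Y)^z=\frac1{1-\psi(z)}\qquad\text{whenever }\psi(\re z)<1 .
\end{equation}

\subsection{Profiles}

\begin{definition}[Profile]
The \emph{profile} of a ratio $Z$ is the function $\pi_Z(t)=\E(Z-t)_+$ for $t\ge0$.
\end{definition}

A profile is convex, equals $1$ at $0$, is at least $(1-t)_+$, and decreases to $0$. Conversely, every function $\pi$ with these properties is a profile: take $\Pr[Z>t]=-\pi'(t+)$. In the analysis we use ratios that do not come from any pair of expressions.

\begin{lemma}[Monotonicity]\label{lem:monotone}
If $\pi_Z\le\pi_{Z'}$ everywhere, then the same holds after applying $\mix_a$, or $\rep_M$, to both ratios.
\end{lemma}

\begin{proof}
The inequality $\E(Z-t)_+\le\E(Z'-t)_+$ also holds for $t<0$, since the means agree. Hence $\E(cZ-t)_+\le\E(cZ'-t)_+$ for all $c\ge0$ and all real $t$. This covers mixing. For the star, condition on $G$ and replace the factors one at a time.
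\end{proof}

The profile determines the moments of a mixture. Taylor's formula reads $\phi(x)=\phi(0)+\phi'(0)x+\int_0^\infty\phi''(t)(x-t)_+\,dt$. It gives
\[
\E(1+aZ)^z=1+az+z(z-1)J(z),\qquad J(z)=\int_0^\infty a^2(1+at)^{z-2}\pi_Z(t)\,dt,
\]
whenever the integral converges absolutely. For $\frac12\le\re z\le2$ we have $(1+a)^z=1+az+O(a^2|z|^2)$ and $(1+a)^{-z}=1+O(a|z|)$. Therefore
\begin{equation}\label{eq:taylor}
\E\,\mix_a(Z)^z-1=z(z-1)J(z)\bigl(1+O(a|z|)\bigr)+O(a^2|z|^2).
\end{equation}

\section{Gap Amplification by Discounted Stars}
\label{sec:amplification}

We maintain an upper bound on the profile in one case and a lower bound in the other.

\begin{definition}[Thin and Thick Ratios]
A ratio $Z$ is
\begin{itemize}
\item \emph{$(\alpha,C)$-thin} if $\pi_Z(t)\le Ct^{1-\alpha}$ for all $t\ge T$;
\item \emph{$(\alpha,C,\delta)$-thick} if $\pi_Z(t)\ge Ct^{1-\alpha+\delta}$ for all $t\in[T,T_1]$.
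\end{itemize}
\end{definition}

We call $\delta$ the \emph{gap}. After computing the tail of a star, we show how to create a gap of $2^{-N}$, how to double a gap, and how to turn a gap of $N^{-3}$ into total variation distance.

\subsection{The Tail of a Star}

\begin{definition}[Admissible Function]
Let $\beta\in[\frac54,\frac74]$. A function $f$ is \emph{admissible at $\beta$} if it is analytic on the strip $|\re z-\beta|\le\rho/2$, is real on the real axis, and satisfies $f(\beta)=1$, $f'(\beta)>0$ and
\[
|f(z)-1|\ge\min\{|z-\beta|,\rho\}\qquad\text{throughout the strip.}
\]
Its \emph{amplitude} is $A_f=1/\bigl(\beta(\beta-1)f'(\beta)\bigr)$.
\end{definition}

\begin{lemma}[Power-Law Tail]\label{lem:tail}
Let $f$ be admissible at $\beta$. Let $Y$ be a ratio with $\E Y^{\beta-\varepsilon}<\infty$, and put $\psi(z)=M(\E Y^z-1)$. Suppose that $|\psi(z)-f(z)|\le\varepsilon^3$ whenever $\re z=\beta-\varepsilon$ and $|\im z|\le\varepsilon^{-2}$. Then
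\[
\pi_{\rep_M(Y)}(t)=t^{1-\beta}\bigl(A_f+O(\varepsilon t^{\varepsilon})\bigr)\qquad\text{for all }t\ge T .
\]
\end{lemma}

\begin{proof}
Put $\sigma=\beta-\varepsilon$. Admissibility gives $f(\sigma)\le1-\varepsilon$, so $\psi(\sigma)\le1-\varepsilon/2$. On the whole line $\re z=\sigma$, admissibility and \eqref{eq:mellin} give
\[
\Bigl|\frac1{1-f(z)}\Bigr|\le\frac1\varepsilon,\qquad
\Bigl|\frac1{1-\psi(z)}\Bigr|\le\E\,\rep_M(Y)^\sigma\le\frac2\varepsilon .
\]
For $x\ge0$ we have the inversion formula $(x-t)_+=\frac1{2\pi i}\int_{\re z=\sigma}\frac{x^zt^{1-z}}{z(z-1)}\,dz$. By Fubini's theorem,
\[
\pi_{\rep_M(Y)}(t)=\frac1{2\pi i}\int_{\re z=\sigma}\frac{t^{1-z}}{z(z-1)}\cdot\frac{dz}{1-\psi(z)} .
\]
We replace $\psi$ by $f$ in this integral. Where $|\im z|\le\varepsilon^{-2}$, the two reciprocals differ by at most $2\varepsilon$, and $1/|z(z-1)|$ has integral $O(1)$. Elsewhere they differ by at most $3/\varepsilon$, and $1/|z(z-1)|$ has integral $O(\varepsilon^2)$. The total error is $O(\varepsilon t^{1-\beta+\varepsilon})$.

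Now move the line to $\re z=\beta+\rho/2$. This is allowed because $1/(1-f)$ is bounded on the strip away from $\beta$. The only pole crossed is $\beta$, and it contributes $A_ft^{1-\beta}$. The remaining integral is $O(t^{1-\beta-\rho/2}/\rho)$. Finally, $T^{-\rho/2}/\rho=10N\cdot 8^{-N}\le\varepsilon$.
\end{proof}

\subsection{Creating a Gap}

The next lemma converts a small real parameter $\theta$ into a gap. Let $S$ denote the strip $\frac54\le\re z\le\frac74$.

\begin{lemma}[Seed]\label{lem:seed}
Let $u,v$ be analytic on $S$, real on the real axis, and bounded in modulus by $4|z|^2$. Suppose that $v\ge2^{-N/3}$ and $|v'|\le Nv$ on the interval $[1.4,1.6]$. For $\theta\in[-1,1]$ put
\[
f_\theta(z)=\kappa\,z(z-1)+\frac{u(z)+\theta v(z)}N,\qquad \kappa=\frac43\Bigl(1-\frac{u(3/2)}N\Bigr).
\]
Let $A_0=4/\bigl(3f_0'(3/2)\bigr)$, and let $C\in[A_0+N\varepsilon,\,A_0+2N\varepsilon]$. Then $C\in[\rho,1]$.

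Suppose further that $Y$ is a bounded ratio with $|M(\E Y^z-1)-f_\theta(z)|\le\varepsilon^3$ for all $z\in S$ with $|\im z|\le\varepsilon^{-2}$. Then:
\begin{itemize}
\item if $\theta\le0$, the ratio $\rep_M(Y)$ is $(\frac32-\varepsilon,C)$-thin;
\item if $\theta\ge2^{-N/3}$, the ratio $\rep_M(Y)$ is $(\frac32-\varepsilon,C,2^{-N})$-thick.
\end{itemize}
\end{lemma}

\begin{proof}
Consider the region $1.4\le\re z\le1.6$, $|z|\le10$. By Cauchy's estimates, $f_\theta$ and its first two derivatives are there within $O(1/N)$ of those of $\frac43z(z-1)$. So $f'_\theta\in[2,3]$ on $[1.4,1.6]$, and the equation $f_\theta=1$ has a unique root $\beta(\theta)=\frac32+O(1/N)$ in this interval. The choice of $\kappa$ gives $\beta(0)=\frac32$.

In the same region, $f_\theta(z)-1=(z-\beta)\bigl(\frac43(z+\beta-1)+O(1/N)\bigr)$, and the second factor has modulus at least $1$. For $|z|\ge10$ we have $|f_\theta(z)|\ge2$. Hence $f_\theta$ is admissible at $\beta(\theta)$. Its amplitude is $A_\theta=\frac12+O(1/N)$, which also shows that $C\in[\rho,1]$.

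Implicit differentiation gives
\[
-\beta'(\theta)=\frac{v(\beta)}{Nf_\theta'(\beta)}\ge\frac{2^{-N/3}}{3N},\qquad
\frac{d}{d\theta}\ln A_\theta=O\Bigl(|\beta'|+\frac{|v'(\beta)|}N\Bigr)=O(N|\beta'|).
\]
For $t\ge T$ we have $\ln t\ge40N^2$, and therefore
\[
\frac d{d\theta}\ln\bigl(A_\theta t^{1-\beta(\theta)}\bigr)\ge\frac{|\beta'|}2\ln t\ge\frac{2^{-N/3}}{6N}\ln t .
\]
By \cref{lem:tail}, the profile of $\rep_M(Y)$ is $A_\theta t^{1-\beta(\theta)}\bigl(1+O(\varepsilon t^\varepsilon)\bigr)$.

If $\theta\le0$, the profile is at most $(A_0+O(\varepsilon))\,t^{-1/2+\varepsilon}\le Ct^{-1/2+\varepsilon}$.

If $\theta\ge2^{-N/3}$, put $\delta=2^{-N}$ and note that $2^{-2N/3}/(6N)\ge3\delta$. On $[T,T_1]$ we have $t^\varepsilon\le e$, so the profile is at least $(A_0-O(\varepsilon))\,t^{-1/2+3\delta}$. One factor $t^\delta\ge1+\delta$ makes up the difference between $A_0-O(\varepsilon)$ and $C$. A second is at least $t^\varepsilon$. The third is the gap.
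\end{proof}

\subsection{Doubling the Gap}

Fix $\alpha\in[\frac43,\frac32]$. Substituting a pure power law into \eqref{eq:taylor} leads to Euler's beta integral
\begin{equation}\label{eq:h}
h(z)=z(z-1)\int_0^\infty(1+x)^{z-2}x^{1-\alpha}\,dx=z(z-1)\,\frac{\Gamma(2-\alpha)\Gamma(\alpha-z)}{\Gamma(2-z)},\qquad \re z<\alpha .
\end{equation}
Near $\alpha$, this function behaves like $\alpha(\alpha-1)/(\alpha-z)$. The following consequences are proved in \cref{app:proofs}.

\begin{lemma}\label{lem:kernel}
For $r\in[\rho,2\rho]$, put $g_r=h/h(\alpha-r)$.
\begin{enumerate}
\item We have $h(\alpha-r)=\Theta(1/\rho)$, and $g_r(z)=O(|z|^2)$ for $1\le\re z\le\alpha-\rho$.
\item The function $g_r$ is admissible at $\alpha-r$. Its amplitude $A(r)$ increases with $r$, and $\rho\le A(\rho)\le3\rho$.
\item For every $\gamma\in[0,\frac12]$ there is $r\in[\rho(1+\gamma/2),2\rho]$ with $e^\gamma g_\rho=g_r$.
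\end{enumerate}
\end{lemma}

\begin{lemma}[Doubling]\label{lem:doubling}
Let $\alpha\in[\frac43,\frac32]$ and $C\in[\rho,1]$. Put $a=T^{-4}$ and $\alpha'=\alpha-\rho-\varepsilon$. Choose $M$ and $C'$ such that
\begin{equation}\label{eq:calibration}
\bigl|MCa^\alpha h(\alpha-\rho)-1\bigr|\le\frac1T,\qquad A(\rho)+N\varepsilon\le C'\le A(\rho)+2N\varepsilon .
\end{equation}
Then $C'\in[\rho,1]$, and for every ratio $Z$ the ratio $Z'=\rep_M(\mix_a(Z))$ has the following properties.
\begin{itemize}
\item If $Z$ is $(\alpha,C)$-thin, then $Z'$ is $(\alpha',C')$-thin.
\item If $Z$ is $(\alpha,C,\delta)$-thick and $2^{-N}\le\delta\le N^{-3}$, then $Z'$ is $(\alpha',C',2\delta)$-thick.
\end{itemize}
\end{lemma}

\begin{proof}
The bound on $C'$ follows from \cref{lem:kernel}. We first treat exact power laws, and then compare $Z$ with one.

\emph{Exact power laws.} Let $\gamma\in[0,\frac12]$ and $q(t)=e^\gamma Ct^{1-\alpha}$. Suppose that $X$ is a ratio with
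\begin{equation}\label{eq:model}
\pi_X=q\ \text{ on }[3T,T_1/4],\qquad \pi_X\le q\ \text{ on }[T_1/4,\infty).
\end{equation}
Take $r$ as in \cref{lem:kernel}(3), with $r=\rho$ if $\gamma=0$. Let $\re z=\alpha-r-\varepsilon$. In the integral $J(z)$ for $X$, we replace $\pi_X$ by $q$. The interval $[0,3T]$ causes an error $O(a^2T)$. The interval $[T_1/4,\infty)$ causes an error $O\bigl(a^\alpha(aT_1/4)^{-\rho}/\rho\bigr)$. Both are $O(a^\alpha/T)$, because $a^{2-\alpha}\le T^{-2}$ and $\ln T_1=4^N$. Substituting $x=at$ gives
\[
z(z-1)J(z)=e^\gamma Ca^\alpha h(z)+O(a^\alpha|z|^2/T).
\]
By \eqref{eq:calibration}, \cref{lem:kernel}(1) and $C\ge\rho$, we have $M=O(a^{-\alpha})$. So \eqref{eq:taylor} yields
\[
M\bigl(\E\,\mix_a(X)^z-1\bigr)=e^\gamma g_\rho(z)+O(|z|^3/T)=g_r(z)+O(|z|^3/T).
\]
For $|\im z|\le\varepsilon^{-2}$ the error is below $\varepsilon^3$. By \cref{lem:tail}, the ratio $X'=\rep_M(\mix_a(X))$ satisfies
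\begin{equation}\label{eq:output}
\pi_{X'}(t)=t^{1-\alpha+r}\bigl(A(r)+O(\varepsilon t^\varepsilon)\bigr)\qquad\text{for }t\ge T .
\end{equation}

\emph{The thin case.} Take $\gamma=0$. Let $\pi_X$ equal $q$ on $[T,\infty)$, and let it be linear on $[0,T]$ with $\pi_X(0)=1$. This function is convex because $\alpha q(T)\le1$. It is therefore a profile, and it satisfies \eqref{eq:model}. Thinness and the convexity of $\pi_Z$ give $\pi_Z\le\pi_X$ everywhere. By \cref{lem:monotone} and \eqref{eq:output}, for $t\ge T$,
\[
\pi_{Z'}(t)\le\bigl(A(\rho)+O(\varepsilon)\bigr)t^{1-\alpha+\rho+\varepsilon}\le C't^{1-\alpha'} .
\]

\emph{The thick case.} Take $\gamma=\delta\ln T\le\frac12$. Then $\pi_Z\ge q$ on $[T,T_1]$. Let $\pi_X$ be the pointwise supremum of $(1-t)_+$ and of the tangent lines to $q$ at all points $s\in[3T,T_1/4]$. Each of these tangents lies below $\pi_Z$:
\begin{itemize}
\item On $[T,T_1]$, it lies below $q$.
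\item On $[T_1,\infty)$, it is non-positive, since it vanishes at $s\alpha/(\alpha-1)\le4s$.
\item On $[0,T]$, it is at most $\alpha q(s)\le\alpha3^{1-\alpha}q(T)\le q(T)\le\pi_Z(T)$.
\end{itemize}
Hence $\pi_X\le\pi_Z$, and $\pi_X$ is a profile satisfying \eqref{eq:model}. We have $r-\rho\ge\rho\gamma/2\ge2N\delta$ and $A(r)\ge A(\rho)$. By \cref{lem:monotone} and \eqref{eq:output}, for $t\in[T,T_1]$,
\[
\pi_{Z'}(t)\ge\bigl(A(\rho)-O(\varepsilon)\bigr)t^{1-\alpha+\rho+2N\delta}
\ge C'\bigl(1-O(N^2\varepsilon)\bigr)\,t^{1-\alpha'-\varepsilon+2N\delta}.
\]
Since $\delta\ge2^{-N}$, we have $\varepsilon\le\delta$ and $\bigl(1-O(N^2\varepsilon)\bigr)t^\delta\ge1$. The right-hand side is therefore at least $C't^{1-\alpha'+2\delta}$.
\end{proof}

\subsection{From a Gap to Distance}

\begin{lemma}[Readout]\label{lem:readout}
Let $\alpha\in[\frac43,\frac32]$, $C\in[\rho,1]$ and $\delta\ge N^{-3}$. Put $b=2^{-N^5}$, and choose $M$ with $2^{-4N-2}\le Mb^\alpha\le2^{-4N}$. Let $(P^*,Q^*)$ be a pair with ratio $\rep_M(\mix_b(Z))$.
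\begin{itemize}
\item If $Z$ is $(\alpha,C)$-thin, then $d(P^*,Q^*)\le2^{-N}$.
\item If $Z$ is $(\alpha,C,\delta)$-thick, then $d(P^*,Q^*)\ge1-2^{-N}$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\eta=1-\E\sqrt{\mix_b(Z)}\ge0$. By \eqref{eq:mellin}, the quantity $B$ in \eqref{eq:affinity} equals $1/(1+M\eta)$. By \eqref{eq:taylor},
\[
\eta=\frac{1+O(b)}4\int_0^\infty b^2(1+bt)^{-3/2}\pi_Z(t)\,dt+O(b^2).
\]
In the thin case the integral is at most $b^2T+b^\alpha\int_0^\infty(1+x)^{-3/2}x^{1-\alpha}\,dx=O(b^\alpha)$. Thus $d\le\sqrt{2M\eta}=O(4^{-N})$.

In the thick case, note that $1/b\in[T,T_1]$. The interval $[0,1/b]$ contributes at least
\[
2^{-3/2}\,b\,\pi_Z(1/b)\ge2^{-3/2}\rho\,2^{N^2}b^\alpha
\]
to the integral. Thus $M\eta\ge2^N$, and $d\ge1-B\ge1-2^{-N}$.
\end{proof}

Algorithm~\ref{alg:amplify} combines the last two lemmas.

\begin{algorithm}
\caption{\textsc{Amplify}}
\label{alg:amplify}
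\DontPrintSemicolon
\KwIn{A pair $(P,Q)$, an integer $N\ge N_0$ in unary, and a rational $C\in[\rho,1]$.}
$\alpha\gets\frac32-\varepsilon$ and $\delta\gets2^{-N}$\;
\While{$\delta\le N^{-3}$}{
  Compute $M$ and $C'$ satisfying \eqref{eq:calibration}, with $M/(M+1)$ and $C'$ dyadic\;
  Apply $\mix_{T^{-4}}$ and then $\rep_M$ to the current pair\;
  $(\alpha,C,\delta)\gets(\alpha-\rho-\varepsilon,\ C',\ 2\delta)$\;
}
Apply $\mix_b$ and then $\rep_M$ as in \cref{lem:readout}, with $M+1$ a power of two\;
\Return the resulting pair $(P^*,Q^*)$\;
\end{algorithm}

\begin{theorem}[Amplification]\label{thm:amplify}
Algorithm~\ref{alg:amplify} runs in polynomial time and preserves fairness. Let $Z$ be the ratio of its input.
\begin{itemize}
\item If $Z$ is $(\frac32-\varepsilon,C)$-thin, then $d(P^*,Q^*)\le2^{-N}$.
\item If $Z$ is $(\frac32-\varepsilon,C,2^{-N})$-thick, then $d(P^*,Q^*)\ge1-2^{-N}$.
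\end{itemize}
\end{theorem}

\begin{proof}
The loop runs at most $N$ times, so $\alpha$ stays in $[\frac43,\frac32]$. The two implications follow from \cref{lem:doubling,lem:readout}. Every operation preserves fairness.

The numbers $M$ and $C'$ depend only on $N$, $\alpha$ and $C$. By \eqref{eq:h}, finding them requires polynomially many bits of $a^\alpha$, and of $\Gamma$ and $\Gamma'$ at rational points of $[\rho,1]$. These are computable in polynomial time \cite{BZ10}. We may take $M$ with $O(N^2)$ bits and $C'$ with $O(N)$ bits.

After each round, the new $Q$ contains one copy of the old $Q$. The new $P$ contains one copy of the old $P$ and one copy of the old $Q$. All other parts have size polynomial in $N$. Hence $P^*$ contains one copy of the input $P$, at most $N+1$ copies of the input $Q$, and polynomially many further bits.
\end{proof}

\section{Hardness of Identity Testing}
\label{sec:hardness}

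It remains to supply the input of \cref{lem:seed}. Put $\sigma=1/T$. If $W$ has mean $0$ and $|W|\le1$, then Taylor's formula gives
\begin{equation}\label{eq:gaussian}
\E(1+\sigma W)^z-1=\tfrac12\sigma^2\,\E W^2\,z(z-1)+O(\sigma^3|z|^3)\qquad\text{for }z\in S .
\end{equation}
The \emph{coin pair} $\bigl(\frac{1+\sigma}2\,\mathtt 0+\frac{1-\sigma}2\,\mathtt 1,\ \frac12\,\mathtt 0+\frac12\,\mathtt 1\bigr)$ is fair, and its ratio has this form with $\E W^2=1$.

Consider two pairs with ratios $Y_1,Y_2$. To \emph{interleave them at rates $M_1,M_2$}, we make a public choice between them with $p=M_1/M$, where $M=M_1+M_2$, and then apply $\rep_M$. The ratio $Y$ of the public choice satisfies
\begin{equation}\label{eq:interleave}
M(\E Y^z-1)=M_1(\E Y_1^z-1)+M_2(\E Y_2^z-1).
\end{equation}
To make $p$ and $M/(M+1)$ dyadic, we perturb each rate by a factor within $1\pm1/T$. In both applications below, this takes $O(N^2)$ bits and changes \eqref{eq:interleave} by $O(|z|^3/T)$.

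\subsection{Reducing Counting to Uniformity}

We first hide a counting problem in the fractional moments of a fair pair.

\begin{lemma}[Counting Gadget]\label{lem:gadget}
From a Boolean circuit $\Phi$, one can compute in polynomial time an integer $m$, an even integer $c\ge4$, and a fair pair with the following property. Its ratio is
\[
V=1+\frac{s_1+\dots+s_c}{2c},\qquad\text{where }s\in\{\pm1\}^c\text{ has law }2^{-c}(1+\theta s_1\cdots s_c).
\]
Here $\theta\ge2^{-m}$ if $\Phi$ accepts more than half of its inputs, and $\theta\le0$ otherwise.
\end{lemma}

\begin{proof}
Assume that $\Phi$ has $k\ge1$ gates, each of fan-in at most two. Take a variable for each input, and two variables $y_j,w_j$ for each gate $j$. Let $e_j$ be the function of gate $j$, applied to the variables for its input wires. Over $\F_2$, put
\[
F=(1+y_{\mathrm{out}})+\sum_{j=1}^k w_j(y_j+e_j).
\]
Let $x\in\F_2^m$ collect all the variables. Averaging over the $w_j$ removes every assignment that violates a gate equation. So
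\[
\theta:=\E_x(-1)^{F(x)}=2^{-k}\bigl(2\Pr[\Phi=1]-1\bigr).
\]
This is a multiple of $2^{-m}$, and it is positive exactly when $\Phi$ accepts a majority of its inputs.

After adding zero terms, write $F=F_1+\dots+F_c$, where $c\ge4$ is even and each $F_j$ depends on at most four variables. Let $Q$ be uniform on the strings $(x,\mu)\in\F_2^{m+c}$, and put
\[
s_j=(-1)^{F_j(x)+\mu_j+\mu_{j+1}},\qquad \mu_{c+1}=\mu_1 .
\]
Given $x$, the vector $s$ is uniform subject to $s_1\cdots s_c=(-1)^{F(x)}$. It therefore has the stated law.

Let $Q_j=(1+s_j)Q$, which is $Q$ conditioned on $s_j=1$. This is a mixture of uniform distributions on at most $32$ subcubes, and hence an SRE of polynomial size. Take $P=\frac12Q+\frac1{2c}\sum_jQ_j$.
\end{proof}

\begin{theorem}[Hardness of Gap Uniformity]\label{thm:main}
\textsc{Gap-Uniformity} is PP-hard under polynomial-time many-one reductions. More precisely, from a circuit $\Phi$ and a unary $n\ge2$, one can compute in polynomial time an SRE $P$ over $\{\mathtt 0,\mathtt 1\}$ and a rational $\lambda\in(0,1)$ such that:
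\begin{itemize}
\item if $\Phi$ accepts more than half of its inputs, then $d(P,U_\lambda)\ge1-2^{-n}$;
\item otherwise, $d(P,U_\lambda)\le2^{-n}$.
\end{itemize}
\end{theorem}

\begin{proof}
Apply \cref{lem:gadget}, and let $N=\max\{N_0,\ n+1,\ 3m,\ \lceil3c\log_2(8c)\rceil\}$.

\emph{The moments of the gadget.} Write $\E_0$ for expectation over independent uniform signs $s$. Then $\E V^z-1=u(z)+\theta v(z)$, where
\[
u(z)=\E_0V^z-1,\qquad v(z)=\E_0\bigl[s_1\cdots s_c\,V^z\bigr].
\]
Since $V\in[\frac12,\frac32]$, both functions are entire and bounded by $4$ on $S$.

For smooth $\phi$ we have $\frac12\bigl(\phi(y+\tau)-\phi(y-\tau)\bigr)=\tau\,\E\phi'(y+\tau\xi)$, where $\xi$ is uniform on $[-1,1]$. Applying this once for each sign, with independent $\xi_j$, gives
\[
v(z)=\frac{z(z-1)\cdots(z-c+1)}{(2c)^c}\ \E\Bigl(1+\frac{\xi_1+\dots+\xi_c}{2c}\Bigr)^{z-c}.
\]
Let $z\in[1.4,1.6]$. Every factor $z-j$ has modulus at least $0.4$. Exactly $c-2$ of them are negative, and this number is even. Hence
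\[
v(z)\ge\Bigl(\frac{0.4}{2c}\cdot\frac23\Bigr)^c\ge(8c)^{-c}\ge2^{-N/3},\qquad
\frac{|v'(z)|}{v(z)}\le2.5c+\ln2\le N .
\]
So $u$ and $v$ meet the conditions of \cref{lem:seed}.

\emph{Amplification.} The function $u$ is an explicit binomial sum with $c+1$ terms, and it does not depend on $\theta$. We can therefore compute $\kappa$ and $A_0$ to polynomially many bits, and choose a rational $C$ as in \cref{lem:seed}.

Interleave the coin pair at rate $2\kappa/\sigma^2$ with the gadget at rate $1/N$. By \eqref{eq:gaussian} and \eqref{eq:interleave},
\[
M(\E Y^z-1)=f_\theta(z)+O(|z|^3/T)\qquad\text{on }S .
\]
The error is below $\varepsilon^3$ for $|\im z|\le\varepsilon^{-2}$. \Cref{lem:seed,thm:amplify} now give a fair pair $(P^*,Q^*)$. Its distance is at least $1-2^{-n-1}$ if $\Phi$ accepts a majority of its inputs, and at most $2^{-n-1}$ otherwise.

\emph{Making the reference uniform.} Let $L$ be the expected length of $Q^*$, which is computed by recursion on the expression. Put $\lambda=2^{-n-1}/L$ and $P=P^*\cdot U_\lambda$. The support of $Q^*$ is prefix-free and contains that of $P^*$, so $d(P,\,Q^*\cdot U_\lambda)=d(P^*,Q^*)$. It remains to show that $d(Q^*\cdot U_\lambda,\,U_\lambda)\le\lambda L$.

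Draw an infinite sequence of fair bits. By fairness, it almost surely has a unique prefix $w$ in the support of $Q^*$, and $w$ has law $Q^*$. Let $G\ge1$ be an independent geometric variable with parameter $\lambda$. The first $G$ bits have law $U_\lambda$. If $G>|w|$, set $G'=G$. Otherwise let $G'-|w|$ be a fresh copy of $G$. By memorylessness, the first $G'$ bits have law $Q^*\cdot U_\lambda$. Finally, $\Pr[G\ne G']\le\lambda L$.
\end{proof}

A \emph{labelled Markov chain}, or hidden Markov model, is a finite Markov chain whose transitions emit letters.

\begin{corollary}\label{cor:hmm}
Consider labelled Markov chains over $\{\mathtt 0,\mathtt 1\}$ with rational probabilities written in binary, and let $n$ be unary. It is PP-hard to distinguish distance at most $2^{-n}$ from distance at least $1-2^{-n}$ between
\begin{enumerate}
\item the infinite output of the chain and an infinite sequence of fair bits;
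\item the first $H$ output bits and the uniform distribution on $\{\mathtt 0,\mathtt 1\}^H$, where $H$ is given in binary.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $P^*$, $Q^*$ and $L$ from the last proof. Translate $P^*$ into a chain of polynomial size \cite{AT26}, and let the chain emit fair bits forever once $P^*$ has finished. Doing the same for $Q^*$ gives exactly the fair coin measure. The distance on infinite words is therefore $d(P^*,Q^*)$.

Now let $H=\lceil2^{n+1}L\rceil$. Keeping only $H$ bits cannot increase the distance. Conversely, take a set of words in the support of $Q^*$ on which $Q^*$ exceeds $P^*$ by $d(P^*,Q^*)$. Removing its words longer than $H$ loses at most $L/H\le2^{-n-1}$. The event that the output begins with one of the remaining words depends only on the first $H$ bits.
\end{proof}

\subsection{A Polarization Lemma}

The amplifier also applies to arbitrary expressions, which may themselves contain stars.

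\begin{theorem}[Polarization]\label{thm:polarization}
Given SREs $P,Q$, rationals $0\le\Delta_0<\Delta_1\le1$ in binary, and $n$ in unary, one can compute in polynomial time SREs $P^*,Q^*$ such that
\[
\Delta(P,Q)\le\Delta_0\ \Longrightarrow\ d(P^*,Q^*)\le2^{-n},\qquad
\Delta(P,Q)\ge\Delta_1\ \Longrightarrow\ d(P^*,Q^*)\ge1-2^{-n}.
\]
Consequently, \textsc{Gap-Identity} is equivalent, under polynomial-time Turing reductions, to approximating $\Delta(P,Q)$ within an error given in binary.
\end{theorem}

\begin{proof}
Let $N$ be the least integer with $N\ge\max\{N_0,n\}$ and $2^{-N/3}\le\Delta_1-\Delta_0$. Append a fresh end marker to $P$ and $Q$, and form the pair
\[
\Bigl(\tfrac{1+\sigma}2P+\tfrac{1-\sigma}2Q,\ \ \tfrac12P+\tfrac12Q\Bigr).
\]
Its ratio is $1+\sigma W$, with $\E W^2=\Delta(P,Q)$. Interleave it at rate $2/(N\sigma^2)$ with the coin pair at rate $2(\frac43-\Delta_0/N)/\sigma^2$. By \eqref{eq:gaussian} and \eqref{eq:interleave},
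\[
M(\E Y^z-1)=\Bigl(\frac43+\frac\theta N\Bigr)z(z-1)+O(|z|^3/T),\qquad\theta=\Delta(P,Q)-\Delta_0 .
\]
Apply \cref{lem:seed} with $u=0$ and $v=z(z-1)$, and then \cref{thm:amplify}.

To approximate $\Delta(P,Q)$, maintain an interval that contains it, and take $\Delta_0,\Delta_1$ to be its points of trisection. The answer ``close'' excludes the top third, and the answer ``far'' excludes the bottom third. This is valid however the oracle answers outside its promise. Conversely, $d^2\le\Delta\le d$ shows that close instances have $\Delta\le\frac14$ and far instances have $\Delta\ge\frac9{16}$.
\end{proof}

\subsection{Consequences and Limits}

\begin{enumerate}
\item Approximating $d(P,U_\lambda)$ within any fixed additive error below $\frac12$ solves \textsc{Gap-Uniformity} for large $n$. It is therefore \#P-hard under Turing reductions. By \eqref{eq:affinity}, the same holds for the Hellinger distance $\sqrt{1-B}$.

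\item Suppose that close instances had polynomial-size, efficiently checkable certificates that no far instance has. Then $\mathrm{PP}=\mathrm{NP}=\mathrm{coNP}$. The same holds with close and far exchanged. In particular, unless $\mathrm P=\mathrm{PP}$, every polynomial-time computable upper bound on $d$ is at least $1-2^{-n}$ on some instances with $d\le2^{-n}$. The bisimilarity pseudometric is one such upper bound \cite{CBW12}.

\item Superpolynomial lengths are needed for such hardness, unless $\mathrm{BPP}=\mathrm{PP}$. Indeed, $d(P,Q)=\E_{w\sim Q}\bigl(1-P(w)/Q(w)\bigr)_+$. Sampling estimates this within constant error, in time polynomial in the input size and the expected length of $Q$ (compare \cite[Theorem~10]{Kiefer18}).

\item We do not determine the exact complexity of the problem. It lies in PSPACE by \cite[Theorem~11]{Kiefer18}, and we know no better upper bound.
\end{enumerate}

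\section{Conclusion and Future Work}
\label{sec:conclusion}

For stochastic regular expressions with binary weights, distance $0$ and distance $1$ are recognized in polynomial time, but telling distance almost $0$ from distance almost $1$ is PP-hard. This holds even when the reference is a sequence of fair coin tosses. Deep nesting and slow decay, the obstacles met by the truncation tester of \cite{AST25}, are thus together an obstacle for every algorithm, unless $\mathrm{BPP}=\mathrm{PP}$.

\subsection*{Future Work}

\begin{enumerate}
\item Is \textsc{Gap-Identity} in $\mathrm P^{\#\mathrm P}$, or is it PSPACE-hard? By \cref{thm:polarization}, it suffices to settle this for triangular discrimination at exponential precision.
\item Our reduction uses polynomial star height. What is the complexity of \textsc{Gap-Uniformity} at each fixed star height?
\item \Cref{thm:polarization} starts from a gap in $\Delta$. Can an exponentially small gap in $d$ itself be polarized in polynomial time?
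\end{enumerate}

\appendix

\section{Supplementary Proofs}
\label{app:proofs}

\begin{proof}[Proof of \cref{lem:kernel}]
Put $K=\alpha(\alpha-1)\in[\frac49,\frac34]$. By \eqref{eq:h},
\[
h(z)=\frac K{\alpha-z}+k(z),
\]
where $k$ is analytic for $|z-\alpha|<1$. On the circle $|z-\alpha|=\frac14$, the function $k$ is bounded uniformly in $\alpha$. Hence $k$, $k'$ and $k''$ are $O(1)$ on the disc $|z-\alpha|\le\frac18$. For $r\in[\rho,2\rho]$ it follows that
\[
h(\alpha-r)=\frac Kr+O(1),\qquad
A(r)=\frac{h(\alpha-r)}{(\alpha-r)(\alpha-r-1)\,h'(\alpha-r)}=\frac rK\bigl(1+O(\rho)\bigr),
\]
and that
\[
\frac{d\ln h(\alpha-r)}{d\ln r}=-1+O(\rho),\qquad \frac{d\ln A(r)}{d\ln r}=1+O(\rho).
\]
This proves the claims about $h(\alpha-r)$ and $A(r)$.

It also shows that the equation $h(\alpha-r)=e^{-\gamma}h(\alpha-\rho)$ has a solution $r=\rho e^{\gamma(1+O(\rho))}$. This solution lies in $[\rho(1+\gamma/2),2\rho]$, which proves item~3.

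For $1\le\re z\le\alpha-\rho$, the integral in \eqref{eq:h} is bounded in modulus by its value at $\alpha-\rho$. Thus $g_r(z)=O(|z|^2)$, which completes item~1.

It remains to prove the lower bound required for admissibility. Put $\beta=\alpha-r$, and let $|\re z-\beta|\le\rho/2$. Suppose first that $|\im z|\le\frac1{16}$. Then $|z-\alpha|\le\frac18$, and
\[
|g_r(z)-1|=|z-\beta|\cdot\frac{\bigl|\frac K{(\alpha-z)r}+O(1)\bigr|}{\frac Kr+O(1)}\ge\bigl(8-O(\rho)\bigr)|z-\beta|\ge|z-\beta| .
\]

Now suppose that $|\im z|\ge\frac1{16}$. Two integrations by parts in \eqref{eq:h} give
\[
h(z)=K\int_0^\infty\bigl((1+x)^z-1-zx\bigr)x^{-\alpha-1}\,dx .
\]
We bound the real part from above. On $[0,1]$, the bracket has real part at most $(1+x)^{\re z}-1-x\re z\le x^2$. This range contributes at most $O(1)$. On $[1,\infty)$, the term $-1-zx$ has negative real part and can be dropped. What remains is
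\[
\int_1^\infty(1+x)^zx^{-\alpha-1}\,dx=\int_1^\infty\bigl((1+x)^{z-\alpha-1}+O(x^{-2})\bigr)\,dx=\frac{2^{z-\alpha}}{\alpha-z}+O(1)=O(1).
\]
Hence $\re h(z)$ is at most an absolute constant. Since $h(\beta)=\Theta(1/\rho)$, we get $\re g_r(z)\le\frac12$, and so $|g_r(z)-1|\ge\frac12\ge\rho$.
\end{proof}

\end{document}
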